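\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Absolute continuity of real convolution powers for natural exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jorgensen set $J$ of a natural exponential family (NEF) is the closed additive semigroup of those $\alpha\geq 0$ for which the generating measure has an $\alpha$-th convolution power. Bar-Lev and Letac introduced the subset $J^{\ast}$ on which this power has a density, and noted that $J^{\ast}+J\subset J^{\ast}$. We prove a converse. Let $S\subset[0,\infty)$ be a closed semigroup containing $0$ and $1$, and let $I\subset S\setminus\{0\}$ satisfy $I+S\subset I$. If $I$ is both an $F_{\sigma}$ and a $G_{\delta}$ set, then some NEF on the half-line has $J=S$ and $J^{\ast}=I$, and all its other powers are singular. We obtain the complete list of pairs $(J,J^{\ast})$ when $J$ is countable, and when $J$ is the union of a finite set and a half-line. An example shows that for general $S$ the condition $F_{\sigma}$ alone does not suffice. The main step concerns stochastic ordering: for positive $\beta,\gamma\in S$ with $\gamma-\beta\notin S$, there is a counting distribution with $J\supset S$ whose $\gamma$-th power does not dominate its $\beta$-th power.
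\end{abstract}

\section{Introduction}

Real convolution powers supply the shape parameter of most families used in reliability, insurance and generalized linear modelling (Jorgensen, 1987). Let $\mu$ be a nonzero positive measure on $\mathbb{R}$ whose Laplace transform (LT) $L(\lambda)=\int e^{-\lambda x}\mu(dx)$ is finite on a set with nonempty interior $\Lambda$, so that $\mu$ generates a natural exponential family (NEF). Its Jorgensen set $J(\mu)$ consists of the $\alpha\geq 0$ such that $L^{\alpha}$ is, on $\Lambda$, the LT of a positive measure $\mu_{\alpha}$. Before one can discuss the hazard rate of $\mu_{\alpha}$, one must know that it has a density. Bar-Lev and Letac (2010) therefore consider
\[
J^{\ast}(\mu)=\{\alpha\in J(\mu):\ \mu_{\alpha}\text{ is absolutely continuous}\},
\]
which contains their Karlin and Glaser sets. They point out that small powers may have a singular part, and they record the inclusion
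\begin{equation}
J^{\ast}(\mu)+J(\mu)\subset J^{\ast}(\mu). \label{ID}
\end{equation}
We ask what else can be said about $J^{\ast}$. If $\mu$ is infinitely divisible, then (\ref{ID}) forces $J^{\ast}$ to be empty or a half-line. Its end point is arbitrary, by a classical result of Tucker (1965) and Rubin (1967); see also Sato (1999, Section 27).

\begin{proposition}
For every $c>0$ there is an infinitely divisible probability $\mu$ such that $\mu_{\alpha}$ is singular for $\alpha<c$ and absolutely continuous for $\alpha>c$.
\end{proposition}

Without infinite divisibility, (\ref{ID}) gives no relation between $\mu_{\beta}$ and $\mu_{\gamma}$ when $\gamma-\beta\notin J(\mu)$. One might still expect a density to pass from $\mu_{\beta}$ to $\mu_{\gamma}$, at least for $\gamma$ much larger than $\beta$. Indeed the modulus of the characteristic function decreases with the exponent, so that square integrable densities do pass to all larger powers. Our main result shows that this expectation is wrong.

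Throughout, a \textit{semigroup} is a closed set $S\subset[0,\infty)$ with $0,1\in S$ and $S+S\subset S$. An \textit{ideal} of $S$ is a possibly empty set $I\subset S\setminus\{0\}$ with $I+S\subset I$. We write $\mathbb{N}=\{0,1,2,\ldots\}$.

\begin{theorem}\label{main}
Let $I$ be an ideal of a semigroup $S$. Assume that one of the following holds.
\begin{enumerate}
\item[(A)] $I$ is both an $F_{\sigma}$ and a $G_{\delta}$ set (for instance, $I$ is closed, or open in $S$).
\item[(B)] $S$ is the union of a finite set and a half-line, and $I$ is an $F_{\sigma\delta}$ set.
\end{enumerate}
Then there is a measure $\mu$ on $[0,\infty)$ with $\Lambda=(0,\infty)$, $J(\mu)=S$ and $J^{\ast}(\mu)=I$. In case (A) it can be chosen so that $\mu_{\alpha}$ is singular for every $\alpha\in S\setminus I$.
\end{theorem}

\begin{corollary}\label{class}
If the semigroup $S$ is countable, the sets $J^{\ast}(\mu)$ with $J(\mu)=S$ are exactly the ideals of $S$. If $S$ is the union of a finite set and a half-line, they are exactly the $F_{\sigma\delta}$ ideals of $S$.
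\end{corollary}

For example, some probability density has a power of order $\sqrt{2}$ all of whose integer convolution powers are singular. The hypotheses of Theorem \ref{main} cannot simply be dropped: Proposition \ref{cantor} exhibits an $F_{\sigma}$ ideal which does not occur. We do not have a characterization valid for every semigroup.

Theorem \ref{main} rests on a result about stochastic ordering. Call a real power series $g$ \textit{admissible} for $S$ if $g(0)=0$, its radius of convergence exceeds $1$, and $e^{\alpha g}$ has nonnegative coefficients for all $\alpha\in S$. We then denote by $Z_{\alpha}$ a random variable with generating function $e^{\alpha(g(z)-g(1))}$.

\begin{theorem}\label{order}
Let $S$ be a semigroup and let $\beta,\gamma\in S\setminus\{0\}$ satisfy $\gamma-\beta\notin S$. Then there are an admissible series $g$ and an integer $n\geq 1$ such that
\[
\Pr(Z_{\gamma}\geq n)<\Pr(Z_{\beta}\geq n).
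\]
\end{theorem}

The condition is necessary, since for $\gamma-\beta\in S$ the variable $Z_{\gamma}$ is distributed as $Z_{\beta}$ plus an independent nonnegative variable. Thus increasing the shape parameter of a counting distribution need not increase it in the usual stochastic order, and hence not in the hazard rate order either (Shaked and Shanthikumar, 2007).

The earlier work known to us on measures which are not infinitely divisible concerns $J$ rather than $J^{\ast}$. The basic example is the set of Gindikin (1975), which is the union of a finite set and a half-line; see Scott and Sokal (2014) and Wei (2026) for later developments. Jorgensen sets on the line are computed by Letac, Malouche and Maurer (2002) and by Ben Salah and Masmoudi (2011). General properties of these semigroups are studied by Albeverio, Gottschalk and Wu (1998), and a matrix analogue by Baslingker and Dan (2022). Our series $g$ are signed L\'{e}vy measures, a classical device for which we refer to Lindner, Pan and Sato (2018).

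Section 2 gives the necessary conditions. Section 3 contains the main construction, which takes place on a finite cyclic group. Section 4 transfers it to $\mathbb{N}$ and proves Theorem \ref{order}. Section 5 converts failures of stochastic ordering into failures of absolute continuity. Section 6 proves Theorem \ref{main} and gives examples.

\section{Necessary conditions on the pair $(J,J^{\ast})$}

It is well known that $J(\mu)$ is a semigroup (Letac and Mora, 1990). Fix $\lambda\in\Lambda$ and put $P_{\alpha}(dx)=L(\lambda)^{-\alpha}e^{-\lambda x}\mu_{\alpha}(dx)$. By the continuity theorem for moment generating functions, $\alpha\mapsto P_{\alpha}$ is weakly continuous on $J(\mu)$.

\begin{proposition}\label{nec}
$J^{\ast}(\mu)$ is an $F_{\sigma\delta}$ ideal of $J(\mu)$.
\end{proposition}

\begin{proof}
It is an ideal by (\ref{ID}) and because $\mu_{0}=\delta_{0}$. Let $F_{k,j}$ be the set of $\alpha\in J(\mu)$ such that $P_{\alpha}(O)\leq 1/k$ for every open set $O$ of Lebesgue measure at most $1/j$. This set is closed by the portmanteau theorem, and $J^{\ast}(\mu)=\bigcap_{k}\bigcup_{j}F_{k,j}$.
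\end{proof}

For some semigroups there are further restrictions. Let $C$ be a Cantor set of positive numbers which is linearly independent over $\mathbb{Q}$ (Kechris, 1995, Section 19.A), scaled so that $\min C=1$. The finite sums of elements of $C$, including $0$, form a semigroup $S$.

\begin{proposition}\label{cantor}
Let $Q$ be a countable dense subset of $C$, and consider the $F_{\sigma}$ ideal $Q+S$. No measure $\mu$ has $J(\mu)=S$ and $J^{\ast}(\mu)=Q+S$.
\end{proposition}

\begin{proof}
Suppose that $\mu$ exists. For $x\in Q$ the law $P_{x}$ has a density, so $y\mapsto P_{x}\ast P_{y}$ is continuous on $C$ in total variation. Write $Q=\{q_{1},q_{2},\ldots\}$, and start from $x_{0},y_{0}\in Q$ and $U_{0}=V_{0}=C$. At step $n$ choose $x_{n}\in Q\cap U_{n-1}$ close to $x_{n-1}$, and then $y_{n}\in Q\cap V_{n-1}$ close to $y_{n-1}$, both different from $q_{n}$, so that
\[
\|P_{x_{n}+y_{n}}-P_{x_{n-1}+y_{n-1}}\|\leq 2^{-n}.
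\]
Then choose compact neighbourhoods $U_{n}\subset U_{n-1}$ of $x_{n}$ and $V_{n}\subset V_{n-1}$ of $y_{n}$ in $C$, of diameter at most $2^{-n}$, which omit $q_{n}$. The limits $x$ and $y$ of the two sequences lie in $C\setminus Q$. The law $P_{x+y}$ is a limit in total variation of absolutely continuous laws, so $x+y\in Q+S$. This contradicts the linear independence of $C$.
\end{proof}

\section{An increasing path on a cyclic group}

If $\gamma<\beta$, Theorem \ref{order} holds with $g(z)=z$ and $n=1$. In this section and the next we therefore assume $\gamma>\beta$. We may replace $S$ by the larger semigroup $S\cup[\gamma,\infty)$, which still omits $\gamma-\beta$. Since $S\neq[0,\infty)$, the number $a=\inf(S\setminus\{0\})$ is positive. The compact set
\[
K=S\cap[a,2\gamma]
\]
contains $\beta$ and $\gamma$, and every nonzero element of $S$ is a sum of elements of $K$.

For a finite abelian group $G$, let $\mathbb{R}[G]$ be the algebra of real measures on $G$. Products and exponentials refer to convolution, the unit is $1=\delta_{0}$, and $x[i]$ is the mass of $x$ at $i$. Inequalities between measures are pointwise.

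We begin with a L\'{e}vy process which drifts to the left at speed $N$ and makes jumps to the right of size about $N\alpha$, with $\alpha\in K$. This is the only place where the hypothesis $\gamma-\beta\notin S$ is used in an essential way.

\begin{lemma}\label{levy}
There is $c>0$ with the following property. For all large $N$, with $p=N^{3}+1$, there are $r\in\mathbb{R}[\mathbb{Z}/p\mathbb{Z}]$ and $w_{0}\in\mathbb{Z}/p\mathbb{Z}$ such that $y^{\alpha}=e^{\alpha r}$ is a probability with full support for every $\alpha>0$, and
\begin{equation}
y^{\alpha}[0]\geq N^{-2}\ \ (\alpha\in K),\qquad y^{\beta}[w_{0}]\geq N^{-2},\qquad y^{\gamma}[w_{0}]\leq e^{-cN}. \label{Y}
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho$ be the uniform law on $\{\lfloor\alpha N\rfloor:\alpha\in K\}$, a set with $O(N)$ elements. Take $r=N(\delta_{-1}-1)+(\rho-1)$ and $w_{0}=-\lfloor\beta N\rfloor$, reduced modulo $p$. Then $y^{\alpha}$ is the law modulo $p$ of $H-\Pi$. Here $\Pi$ is Poisson with mean $\alpha N$, and $H$ is an independent sum of $\nu$ jumps of law $\rho$, where $\nu$ is Poisson with mean $\alpha$.

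By Stirling's formula, $\Pr(\Pi=\lfloor\alpha N\rfloor)$ is at least a constant times $N^{-1/2}$, uniformly for $\alpha\in K$. The event $\{\nu=1,\ H=\Pi=\lfloor\alpha N\rfloor\}$ therefore gives the first bound. The event $\{\nu=0,\ \Pi=\lfloor\beta N\rfloor\}$ gives the second.

For the third, take $\alpha=\gamma$ and let $3\eta>0$ be the distance from $\gamma-\beta$ to $S$. Outside an event of probability at most $e^{-cN}$ we have $\nu\leq\eta N$ and $|\Pi-\gamma N|\leq\eta N$. In that case $|H-sN|\leq\eta N$ for some $s\in S$. Hence the integer $H-\Pi+\lfloor\beta N\rfloor$ has modulus at least $\eta N-1>0$. Its modulus is also $O(N^{2})$, so it is not divisible by $p$.
\end{proof}

The next lemma joins $\delta_{0}$ to a measure resembling $y^{\alpha}$, along a path on which every mass increases, simultaneously for all $\alpha\in K$. This forces the total mass to grow, which favours $\gamma$ over $\beta$. The point of the construction is that the growth is a power of $N$ which does not depend on the number of stages, whereas each stage gains a factor $N^{4}$ in favour of $\beta$.

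\begin{lemma}\label{path}
There are a finite cyclic group $G$, a point $w\in G$ and a smooth map $q:[0,1]\to\mathbb{R}[G]$ with $q(0)=0$ such that the measures
\[
V_{\alpha}(\tau)=\alpha q^{\prime}(\tau)e^{\alpha q(\tau)},\qquad \alpha\in K,\ \tau\in[0,1],
\]
have strictly positive mass at every point, and $V_{\gamma}(1)[w]<V_{\beta}(1)[w]$.
\end{lemma}

\begin{proof}
Fix an integer $k$ with $4k>2+6(\gamma-\beta)/a$. For $N$ large, take $p,r,w_{0}$ from Lemma \ref{levy} and put
\[
m=N^{4},\qquad M=N^{6/a},\qquad G=\mathbb{Z}/p\mathbb{Z}\times\mathbb{Z}/m^{k}\mathbb{Z},\qquad w=(w_{0},0).
\]
The group $G$ is cyclic because $p$ and $m$ are coprime. We regard $r$ and $y^{\alpha}$ as measures on the subgroup $\mathbb{Z}/p\mathbb{Z}\times\{0\}$. Let $u_{-1}$ be the uniform probability on $G$. For $0\leq j\leq k$, let $u_{j}$ be the uniform probability on the subgroup of order $m^{k-j}$ of the second factor. Thus $u_{k}=1$, and
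\begin{equation}
u_{j}u_{j-1}=u_{j-1},\qquad u_{j}\leq mu_{j-1}\qquad(0\leq j\leq k). \label{U}
\end{equation}
The measures $e_{-1}=u_{-1}$ and $e_{j}=u_{j}-u_{j-1}$ are orthogonal idempotents with sum $1$. Note that $ru_{-1}=0$.

Call a path $q$ \textit{increasing} if $q^{\prime}e^{\alpha q}\geq 0$ for all $\alpha\in K$. We build a piecewise smooth increasing path, with a separate parameter $\tau$ on each piece. The first piece is $q=\tau u_{-1}$ for $0\leq\tau\leq\log M$, on which $q^{\prime}e^{\alpha q}=e^{\alpha\tau}u_{-1}$. It is followed by stages $j=0,\ldots,k$. Stage $j$ starts at a point
\begin{equation}
q_{j}=\sum_{i=-1}^{j-1}(r+\log M_{i})e_{i},\qquad M_{-1}\geq\cdots\geq M_{j-1}=M, \label{QJ}
\end{equation}
where the numbers $M_{i}$ depend on the stage. The end of the first piece has this form with $j=0$. Put $B_{\alpha}=e^{\alpha q_{j}}u_{j-1}$. Summation by parts, (\ref{Y}) and $M^{a}N^{-2}=m$ give
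\begin{equation}
B_{\alpha}=y^{\alpha}\sum_{i=-1}^{j-1}M_{i}^{\alpha}e_{i}\ \geq\ M^{\alpha}y^{\alpha}u_{j-1}\ \geq\ mu_{j-1}\qquad(\alpha\in K). \label{B}
\end{equation}
During stage $j$ we take $q=q_{j}+\kappa u_{j-1}+he_{j}$. The number $\kappa\geq 0$ and the measure $h$ on the first factor both start at $0$ and vary continuously. Then
\begin{equation}
q^{\prime}e^{\alpha q}=\kappa^{\prime}e^{\alpha\kappa}B_{\alpha}+h^{\prime}e^{\alpha h}e_{j}. \label{D}
\end{equation}
The stage has three pieces, which depend on a large number $R$.

\begin{enumerate}
\item Take $h=-\tau$ and $\kappa^{\prime}=e^{-a\tau}$ for $0\leq\tau\leq R$. The second term of (\ref{D}) is $-e^{-\alpha\tau}e_{j}$, which is at least $-e^{-a\tau}mu_{j-1}$ by (\ref{U}). The first term is at least $e^{-a\tau}mu_{j-1}$ by (\ref{B}).

\item Take $h=-R+\tau r$ and $\kappa^{\prime}=1$ for $0\leq\tau\leq 1$. The first term is at least $y^{\alpha}u_{j-1}$. The second is $e^{-\alpha R}re^{\alpha\tau r}e_{j}$. Since $y^{\alpha}$ has full support in the first factor, the second term is carried by the support of $y^{\alpha}u_{j-1}$. By compactness of $K\times[0,1]$, the sum is nonnegative if $R$ is large enough.

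\item Take $h=r+\log M+\tau$ and $\kappa^{\prime}=e^{a\tau}$ for $-R-\log M\leq\tau\leq 0$. The second term is $e^{\alpha\tau}M^{\alpha}y^{\alpha}e_{j}\geq-e^{a\tau}M^{\alpha}y^{\alpha}u_{j-1}$. The first term compensates it by (\ref{B}).
\end{enumerate}

So the path is increasing. At the end of the stage, $h=r+\log M$ and $\kappa\leq 1+2/a$, whatever the value of $R$. We have thus reached a point of the form (\ref{QJ}) with $j+1$ in place of $j$, the earlier numbers $M_{i}$ having been multiplied by $e^{\kappa}$.

Let $X^{\alpha}=e^{\alpha q_{k+1}}$ be the measure obtained after the last stage. With $M_{k+1}=0$ we have
\[
X^{\alpha}=\sum_{i=-1}^{k}(M_{i}^{\alpha}-M_{i+1}^{\alpha})\,y^{\alpha}u_{i},\qquad M=M_{k}\leq\cdots\leq M_{-1}\leq C_{0}M,
\]
where $C_{0}=e^{(k+1)(1+2/a)}$ does not depend on $N$. The term $i=k$ gives $X^{\beta}[w]\geq M^{\beta}N^{-2}$. Moreover $(y^{\gamma}u_{-1})[w]\leq m^{-k}$, and $(y^{\gamma}u_{i})[w]\leq y^{\gamma}[w_{0}]$ for $i\geq 0$. Therefore
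\[
\frac{X^{\gamma}[w]}{X^{\beta}[w]}\leq C_{0}^{\gamma}\,N^{2+6(\gamma-\beta)/a}\left(N^{-4k}+e^{-cN}\right).
\]
This tends to $0$ by the choice of $k$. Fix $N$ so large that $\gamma e^{\gamma}X^{\gamma}[w]<\beta e^{\beta}X^{\beta}[w]$. Append a last piece $q=q_{k+1}+\tau$ for $0\leq\tau\leq 1$. On it $q^{\prime}e^{\alpha q}=e^{\alpha\tau}X^{\alpha}\geq 0$, and the required inequality at $w$ holds at its end.

Now parametrize the whole path by $[0,1]$, using a smooth nondecreasing change of parameter which is flat at the junctions and has positive derivative at $1$. The path becomes smooth and keeps both properties. Finally replace $q(\tau)$ by $q(\tau)+\varepsilon\tau u_{-1}$. This changes $q^{\prime}e^{\alpha q}$ into
\[
\left(q^{\prime}e^{\alpha q}+\varepsilon u_{-1}e^{\alpha q}\right)\left(1+(e^{\alpha\varepsilon\tau}-1)u_{-1}\right).
\]
The new measure is strictly positive, because $u_{-1}e^{\alpha q}$ is a positive multiple of $u_{-1}$. For small $\varepsilon>0$ the strict inequality at $w$ persists.
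\end{proof}

\section{Convolution powers which are not stochastically ordered}

We now write the path along the integers on a logarithmic scale. The coefficients of the resulting exponential reproduce the derivative $V_{\alpha}$ of $e^{\alpha q}$. This is why the path had to be increasing.

\begin{lemma}\label{lift}
Let $G=\mathbb{Z}/d\mathbb{Z}$, $q$ and $V_{\alpha}$ be as in Lemma \ref{path}. For $0<\varepsilon<1$ put $\tau_{j}=\varepsilon\log j$ and
\[
g(z)=\sum_{1\leq j\leq e^{1/\varepsilon}}g_{j}z^{j},\qquad g_{j}=\frac{\varepsilon d}{j}\,q^{\prime}(\tau_{j})[j],\qquad e^{\alpha g(z)}=\sum_{n\geq 0}a_{n}(\alpha)z^{n},
\]
where integers in brackets are read modulo $d$. Then, uniformly for $\alpha\in K$ and $1\leq n\leq e^{1/\varepsilon}$,
\begin{equation}
a_{n}(\alpha)=\frac{\varepsilon d}{n}\big(V_{\alpha}(\tau_{n})[n]+O(\varepsilon)\big). \label{A}
\end{equation}
\end{lemma}

\begin{proof}
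All constants depend only on $d$, $q$ and $K$. Write $a_{i}=a_{i}(\alpha)$, and let $g^{(n)}$ be $g$ truncated at degree $n$. The series $e^{\alpha g^{(n)}}$ begins with the coefficients $a_{0},\ldots,a_{n}$. It is majorized coefficientwise by $\Phi(z)=\exp(C\varepsilon\sum_{j\leq n}z^{j}/j)$ for a constant $C$. We have $\Phi(1)=O(1)$ and $\Phi^{\prime}(1)=O(\varepsilon n)$. Hence $\sum_{i\leq n}|a_{i}|=O(1)$, and the moduli of the coefficients of $e^{\alpha g^{(n)}}$ of degree greater than $n$ have sum $O(\varepsilon)$.

The substitution $z=\delta_{1}$ is a homomorphism from absolutely convergent series into $\mathbb{R}[G]$. For each residue $i$, the function $x\mapsto\varepsilon q^{\prime}(\varepsilon\log x)[i]/x$ has supremum norm and total variation $O(\varepsilon)$ on $[1,n]$. Comparing its integral with its sum along a progression of step $d$, we get $g^{(n)}(\delta_{1})=q(\tau_{n})+O(\varepsilon)$. Consequently
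\begin{equation}
\sum_{i=0}^{n}a_{i}\delta_{i}=e^{\alpha q(\tau_{n})}+O(\varepsilon)\quad\text{in }\mathbb{R}[G]. \label{F}
\end{equation}
Differentiating $e^{\alpha g}$ gives the recurrence
\begin{equation}
na_{n}=\alpha\varepsilon d\sum_{i=0}^{n-1}a_{i}\,q^{\prime}(\tau_{n-i})[n-i]. \label{R}
\end{equation}
In particular $a_{i}=O(\varepsilon/i)$ for $1\leq i\leq e^{1/\varepsilon}$. Since $q^{\prime}$ is Lipschitz, replacing $\tau_{n-i}$ by $\tau_{n}$ changes the sum in (\ref{R}) by
\[
O\Big(\varepsilon^{2}\sum_{i=1}^{n-1}\frac{1}{i}\log\frac{n}{n-i}\Big)=O(\varepsilon^{2}).
\]
Indeed, each term with $i\leq n/2$ is at most $2/n$, and the other terms add up to at most $(2/n)\sum_{j\leq n}\log(n/j)\leq 2$. Adding the term $i=n$ changes the new sum by $O(\varepsilon)$. By (\ref{F}) it then equals $(q^{\prime}(\tau_{n})e^{\alpha q(\tau_{n})})[n]+O(\varepsilon)$, which proves (\ref{A}).
\end{proof}

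\begin{proof}[Proof of Theorem \ref{order}]
Let $n$ be the largest integer not exceeding $e^{1/\varepsilon}$ which is congruent to $w$ modulo $d$. Then $\tau_{n}\to 1$ as $\varepsilon\to 0$. By Lemmas \ref{path} and \ref{lift}, we can fix $\varepsilon$ so small that
\[
a_{i}(\alpha)>0\quad(0\leq i\leq n,\ \alpha\in K),\qquad a_{n}(\gamma)<a_{n}(\beta).
\]
It remains to correct the coefficients of higher degree. Put $A_{\alpha}(z)=\sum_{i\leq n}a_{i}(\alpha)z^{i}$. Choose $\rho>0$ such that $|A_{\alpha}(z)-1|\leq 1/2$ for $|z|\leq\rho$ and $\alpha\in K$. The functions $f_{\alpha}=\alpha g-\log A_{\alpha}$ are analytic on this disc and bounded there by a common constant $C$. Their Taylor coefficients of degree at most $n$ vanish. Put
\[
h(z)=\frac{C}{a}\sum_{i>n}(z/\rho)^{i},\qquad \tilde{g}=g+h.
\]
By Cauchy's inequalities, $f_{\alpha}+\alpha h$ has nonnegative coefficients. Hence so does $e^{\alpha\tilde{g}}=A_{\alpha}e^{f_{\alpha}+\alpha h}$ for $\alpha\in K$, and then, by taking products, for all $\alpha\in S$. The coefficients of degree at most $n$ have not changed.

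For $0<\theta<\rho$ the series $\tilde{g}(\theta z)$ is admissible. The corresponding variables satisfy
\[
\Pr(Z_{\alpha}\geq n)=a_{n}(\alpha)\theta^{n}+O(\theta^{n+1})\qquad(\theta\to 0)
\]
for $\alpha=\beta,\gamma$. A sufficiently small $\theta$ gives the result.
\end{proof}

\section{A sufficient condition for a pair of sets to be $(J,J^{\ast})$}

From now on $S$ is an arbitrary semigroup. A pair $(F,T)$ of compact subsets of $S\setminus\{0\}$ is \textit{separated} if $\gamma-\beta\notin S$ for all $\beta\in F$ and $\gamma\in T$.

A \textit{covering scheme} consists of a nonempty finite set $\Xi$ and finitely many types $i$. Each type has an admissible series $g_{i}$ and a probability law on the subsets of $\Xi$. To run the scheme at $\alpha\in S$, we draw a number $Z_{i,\alpha}$ with generating function $e^{\alpha(g_{i}(z)-g_{i}(1))}$ for each $i$, and then draw $Z_{i,\alpha}$ subsets from the law of type $i$. All draws are independent.

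The next lemma amplifies the possibly tiny inequality of Theorem \ref{order}. Its proof reserves one point of $\Xi$ for each possible pattern of draws, an idea borrowed from the construction of sets with many differences and few sums in Ruzsa (2008).

\begin{lemma}\label{cover}
Let $(F,T)$ be separated and let $\varepsilon>0$. There is a covering scheme whose subsets cover $\Xi$ with probability at least $1-\varepsilon$ for $\alpha\in F$, and at most $\varepsilon$ for $\alpha\in T$.
\end{lemma}

\begin{proof}
If $F$ or $T$ is empty, let $\Xi$ be a point, drawn a Poisson number of times with rate zero or very large, respectively. Assume that both are nonempty.

For an admissible series, $\Pr(Z_{\alpha}\geq n)$ is continuous in $\alpha$. By Theorem \ref{order} and compactness of $F\times T$, there are finitely many functions $\pi_{1},\ldots,\pi_{b}$ of this form, and $\eta>0$, such that
\begin{equation}
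\max_{j}\big(\pi_{j}(\beta)-\pi_{j}(\gamma)\big)>2\eta\qquad(\beta\in F,\ \gamma\in T). \label{S}
\end{equation}
The types are the pairs $i=(j,l)$ with $1\leq j\leq b$ and $1\leq l\leq M$, where $M$ is a large integer. Type $i$ has the series $g_{i}$ and the threshold $n_{i}$ which define $\pi_{j}$.

For a set $E$ of types, let $x_{j}(E)$ be the proportion of the $l$ with $(j,l)\in E$. Call $E$ \textit{large} if there is $\beta\in F$ such that $x_{j}(E)\geq\pi_{j}(\beta)-\eta$ for all $j$. A superset of a large set is large, and the empty set is not large by (\ref{S}). Let $E_{\alpha}=\{i:Z_{i,\alpha}\geq n_{i}\}$. By Chebyshev's inequality, with probability at least $1-b/(4M\eta^{2})$ we have $|x_{j}(E_{\alpha})-\pi_{j}(\alpha)|\leq\eta$ for all $j$. On this event $E_{\alpha}$ is large if $\alpha\in F$, and by (\ref{S}) it is not large if $\alpha\in T$. Fix $M$ with $b/(4M\eta^{2})\leq\varepsilon/2$.

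Take a set of $R$ colours, where $\sum_{i}n_{i}^{2}/R\leq\varepsilon/2$. Let $\Xi$ consist of all
\[
\xi=\big(E,(B_{i})_{i\notin E}\big),
\]
where $E$ is not large and each $B_{i}$ is a set of fewer than $n_{i}$ colours. A subset of type $i$ is obtained by drawing a uniform colour $c$ and taking all $\xi$ with $i\notin E$ and $c\notin B_{i}$.

Let $E^{\prime}$ be the set of types $i$ for which at least $n_{i}$ distinct colours are drawn. A point $\xi$ is uncovered exactly when, for each $i\notin E$, all colours drawn for type $i$ lie in $B_{i}$. Such a point exists if and only if $E^{\prime}$ is not large. Finally $E^{\prime}=E_{\alpha}$ unless some type $i$ repeats a colour among its first $n_{i}$ draws, and this has probability at most $\varepsilon/2$.
\end{proof}

\begin{proposition}\label{suff}
Let $I\subset S\setminus\{0\}$. Suppose that there are separated pairs $(F_{k,n},T_{k,n})$, for $k,n\geq 1$, such that
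\begin{enumerate}
\item for every $k$, each $\alpha\in I$ lies in $F_{k,n}$ for all large $n$;
\item each positive $\alpha\in S\setminus I$ lies, for some $k$, in $T_{k,n}$ for infinitely many $n$.
\end{enumerate}
Then there is a measure $\mu$ on $[0,\infty)$ with $\Lambda=(0,\infty)$, $J(\mu)=S$ and $J^{\ast}(\mu)=I$. If the pairs do not depend on $k$, it can be chosen so that $\mu_{\alpha}$ is singular for every $\alpha\in S\setminus I$.
\end{proposition}

\begin{proof}
We control $J^{\ast}$ at small scales and $J$ at large scales.

\medskip\noindent\textit{Step 1: random binary digits.} Number the pairs by $j=2^{k-1}(2n-1)$, so that $j\geq k$. Apply Lemma \ref{cover} to pair $j$ with $\varepsilon=2^{-j}$. This gives schemes on sets $\Xi_{j}$, which we take to be disjoint. Let $A_{k}$ be the union of the $\Xi_{j}$ whose first index is $k$.

For $\alpha\in S$, run all the schemes independently. Independently again, draw each set $A_{k}$ a Poisson number of times with mean $\alpha k$. If the pairs do not depend on $k$, we use instead the single sequence of pairs, with $j=n$, and draw no set $A_{k}$.

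The sets drawn by scheme $j$ and the copies of $A_{j}$ are said to have \textit{level} $j$. They are contained in $\bigcup_{i\geq j}\Xi_{i}$. Their number $R_{j}$ has mean $\alpha m_{j}$ for some finite constant $m_{j}$. Choose integers $\ell_{j}$ with
\begin{equation}
2^{\ell_{j}/2}\geq 2^{j}\big(1+|\Xi_{j}|+m_{1}+\cdots+m_{j+1}\big). \label{L}
\end{equation}
Divide the binary places $1,2,3,\ldots$ into consecutive blocks. First comes one block of length $\ell_{1}$ for each point of $\Xi_{1}$, then one block of length $\ell_{2}$ for each point of $\Xi_{2}$, and so on. Let $d(\xi)$ be the number of places before the block of $\xi$.

Each drawn set contributes a number in $[0,1]$. This number has independent fair digits in the blocks of the points of the set, and zero digits elsewhere. Different draws use independent digits. Let $X_{\alpha}$ be the sum of all contributions, and put
\[
W_{j}=\sum_{i\leq j+1}R_{i}+\sum_{i>j+1}2^{-\ell_{i-1}}R_{i}.
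\]
By (\ref{L}) we have $\mathbb{E}(W_{j})\leq\alpha(m_{1}+\cdots+m_{j+1}+1)\leq\alpha 2^{-j}2^{\ell_{j}/2}$. Since $X_{\alpha}\leq W_{1}$, the variable $X_{\alpha}$ is finite almost surely.

A type with series $g$, whose contributions have LT $\varphi$, adds to $X_{\alpha}$ an independent summand with LT $\exp(\alpha(g(\varphi(\lambda))-g(1)))$. The copies of $A_{k}$ do the same with $g(z)=kz$. Therefore
\begin{equation}
\mathbb{E}(e^{-\lambda X_{\alpha}})=L_{0}(\lambda)^{\alpha}\quad(\alpha\in S,\ \lambda\geq 0),\qquad\text{where }L_{0}(\lambda)=\mathbb{E}(e^{-\lambda X_{1}}). \label{X}
\end{equation}

\noindent\textit{Step 2: the Lebesgue decomposition.} Let $\Omega$ be the event that only finitely many points of $\bigcup_{j}\Xi_{j}$ are uncovered. Condition on the drawn sets and suppose that $\Omega$ occurs. All blocks beyond some place $d$ are covered. For each of them select one draw which covers it. The selected digits form a uniform variable on $[0,2^{-d}]$, independent of the rest of the sum. So the law of $X_{\alpha}$ on $\Omega$ is absolutely continuous.

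Suppose now that $\xi\in\Xi_{j}$ is uncovered, and multiply all contributions by $2^{d(\xi)}$. One of level at most $j+1$ becomes an integer plus a number in $[0,2^{-\ell_{j}}]$. One of level $i>j+1$ becomes at most $2^{-\ell_{j}-\ell_{i-1}}$. Hence
\[
2^{d(\xi)}X_{\alpha}\in\mathbb{N}+[0,2^{-\ell_{j}}W_{j}].
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely $W_{j}\leq 2^{\ell_{j}/2}$ for all large $j$. Consider the sets
\[
Y_{j}=\bigcup_{\xi\in\Xi_{j}}\big\{x:\ 2^{d(\xi)}x\in\mathbb{N}+[0,2^{-\ell_{j}/2}]\big\}.
\]
By (\ref{L}), $Y_{j}$ has Lebesgue measure at most $2^{-j}$ in each unit interval, so $\limsup Y_{j}$ is a null set. Outside $\Omega$, the variable $X_{\alpha}$ belongs to this null set almost surely. Thus the absolutely continuous part of the law of $X_{\alpha}$ has mass exactly $\Pr(\Omega)$.

Let $\alpha\in I$. By condition 1 and the Borel--Cantelli lemma, almost surely each $A_{k}$ contains only finitely many uncovered points. Since $\sum_{k}e^{-\alpha k}<\infty$, all but finitely many $A_{k}$ are drawn. Hence $\Pr(\Omega)=1$.

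Let $\alpha\in S\setminus I$ be positive, and take $k$ from condition 2. Almost surely infinitely many schemes with first index $k$ fail to cover their sets. With probability $e^{-\alpha k}$ the set $A_{k}$ is not drawn, so $\Pr(\Omega)<1$. In the version with a single sequence of pairs, the same arguments give $\Pr(\Omega)=1$ on $I$ and $\Pr(\Omega)=0$ off $I$. In both versions $X_{0}=0$.

\medskip\noindent\textit{Step 3: removing the exponents outside $S$.} Let $\omega>0$ with $\omega\notin S$. Apply Theorem \ref{order} to the semigroup $S\cup[1+\omega,\infty)$, with $\beta=1$ and $\gamma=1+\omega$. The resulting series $h$ is admissible for $S$. Moreover $e^{\omega h}$ has a negative coefficient, since otherwise $Z_{1+\omega}$ would dominate $Z_{1}$. That coefficient stays negative for exponents near $\omega$, so countably many series serve for all $\omega\notin S$. Add the series $z$ to them, and arrange them in a sequence $h_{1},h_{2},\ldots$ in which each occurs infinitely often.

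On $[0,1]$ the function $h_{j}$ is nonnegative and has a Lipschitz constant $c_{j}\geq 1$. Choose integers $D_{0}=1$ and $D_{j}\geq 2^{j}(c_{1}+\cdots+c_{j})D_{j-1}$. Using $1-e^{-x}\leq x$ and $e^{-x}\leq 1/x$, we get for $\lambda>0$ and $j\geq 0$
\begin{equation}
\sum_{1\leq i<j}\big|h_{i}(1)-h_{i}(e^{-\lambda D_{i}/D_{j}})\big|\leq 2^{-j}\lambda,\qquad\sum_{i>j}h_{i}(e^{-\lambda D_{i}/D_{j}})\leq\frac{2^{-j}}{\lambda}. \label{E}
\end{equation}
In particular
\[
L(\lambda)=L_{0}(\lambda)\exp\sum_{j\geq 1}h_{j}(e^{-\lambda D_{j}})
\]
is finite for $\lambda>0$. It tends to infinity as $\lambda\downarrow 0$, because $h_{j}(z)=z$ infinitely often.

For $\alpha\in S$, the product $\prod_{j}\exp(\alpha h_{j}(z^{D_{j}}))$ is the generating function of a positive measure $\nu_{\alpha}$ on $\mathbb{N}$ with $\nu_{\alpha}(\{0\})=1$. Let $\mu_{\alpha}$ be the convolution of $\nu_{\alpha}$ with the law of $X_{\alpha}$. By (\ref{X}) its LT is $L^{\alpha}$. Thus $\mu=\mu_{1}$ has $\Lambda=(0,\infty)$ and $J(\mu)\supset S$. Since $\nu_{\alpha}$ is discrete, $\mu_{\alpha}$ is absolutely continuous, or singular, exactly when the law of $X_{\alpha}$ is.

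Finally suppose that $\omega\in J(\mu)\setminus S$. Since $L$ is bounded at $+\infty$, the measure $\mu_{\omega}$ is carried by $[0,\infty)$. Take $h$ in our sequence such that $e^{\omega h}$ has a negative coefficient. As $j\to\infty$ through the indices with $h_{j}=h$, (\ref{E}) gives
\[
L(\lambda/D_{j})^{\omega}\exp\Big(-\omega\sum_{i<j}h_{i}(1)\Big)\longrightarrow\exp\big(\omega h(e^{-\lambda})\big)\qquad(\lambda>0).
\]
A finite pointwise limit on $(0,\infty)$ of LT's of positive measures on $[0,\infty)$ is again such an LT (Feller, 1971, Section XIII.1). But this limit is the LT of a finite signed measure with a negative atom, which contradicts uniqueness. Hence $J(\mu)=S$, and Step 2 gives the remaining assertions.
\end{proof}

\section{Applications to prescribed ideals}

\begin{proof}[Proof of Theorem \ref{main}]
(A) Write $I$ and $S\setminus(I\cup\{0\})$ as increasing unions of compact sets $F_{n}$ and $T_{n}$, respectively. Each pair $(F_{n},T_{n})$ is separated, because $I$ is an ideal. Proposition \ref{suff} applies, with pairs which do not depend on $k$.

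(B) By (A) we may assume $I\neq\emptyset$. Write $S=S_{0}\cup[b,\infty)$ with $S_{0}$ finite, and put $c=b+\inf I$. Then $(c,\infty)\subset I$. The set $(S\setminus I)\cap(0,c)$ is a countable union of $G_{\delta}$ sets. We construct one sequence of pairs for each of them.

Let $D=\bigcap_{j}O_{j}$ be one of these sets, where the $O_{j}\subset(0,c)$ are open and decreasing. Cover each $O_{j}$ by countably many compact intervals. Enlarge them to open intervals inside $O_{j}$, making the choices so that every point lies in only finitely many of the open intervals for that $j$. List these pairs of intervals, for all $j$, as $(H_{n},V_{n})$ with $H_{n}\subset V_{n}$, adding empty pairs if necessary. Put
\[
T_{n}=S\cap H_{n},\qquad F_{n}=\big(S\cap[1/n,n]\big)\setminus(V_{n}-S).
\]
Since $V_{n}-S$ is open, this is a separated pair of compact sets. Each point of $D$ lies in infinitely many $T_{n}$.

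Let $\alpha\in I$. Since $\alpha+b\geq c$, the set $(\alpha+S)\cap(0,c)$ is finite. Its points belong to $I$, so each of them lies in only finitely many $O_{j}$, and hence in only finitely many $V_{n}$. Therefore $\alpha\in F_{n}$ for all large $n$.

If $c>0$ and $c\notin I$, we add one more sequence:
\[
T_{n}=\{c\},\qquad F_{n}=\{\alpha\in S\cap[1/n,n]:\ \mathrm{dist}(c-\alpha,S)\geq 1/n\}.
\]
For $\alpha\in I$ we have $c-\alpha\notin S$, so again $\alpha\in F_{n}$ for all large $n$. If this gives only finitely many sequences, we complete the list with copies of the sequence $(S\cap[1/n,n],\emptyset)$. The conditions of Proposition \ref{suff} are now satisfied.
\end{proof}

\begin{proof}[Proof of Corollary \ref{class}]
Necessity is Proposition \ref{nec}. Every subset of a countable closed set is both an $F_{\sigma}$ and a $G_{\delta}$ set, so sufficiency follows from the two cases of Theorem \ref{main}.
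\end{proof}

In the following examples $\mu$ may be taken to be a probability, since exponential tilting changes neither $J$ nor the Lebesgue type of the powers.

\bigskip\textbf{Example 1:} \textit{A density which is never recovered.} Let $\omega>0$ be irrational, $S=\mathbb{N}+\omega\mathbb{N}$ and $I=1+S$. Then $\mu$ has a density, while $\mu_{\omega}^{\ast n}$ is singular for every $n$. Thus $J\setminus J^{\ast}$ can be unbounded for an absolutely continuous NEF.

\bigskip\textbf{Example 2:} \textit{A late loss of the density.} Let $S=\{0\}\cup[1,\infty)$ and $I=\{100\}\cup[101,\infty)$. All powers of order at least $1$ exist. The power of order $100$ has a density, and every power of order strictly between $100$ and $101$ is singular. By (\ref{ID}), no longer gap is possible for this $S$.

\bigskip\textbf{Example 3:} \textit{Dense alternation.} With the same $S$, let $I=(\mathbb{Q}\cap[1,2))\cup[2,\infty)$. Case (B) gives an absolutely continuous $\mu$ such that, for $1\leq\alpha<2$, the measure $\mu_{\alpha}$ has a density if and only if $\alpha$ is rational.

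\section*{References}

\begin{description}
\item Albeverio, S., Gottschalk, H. and Wu, J.-L. (1998). Partly divisible probability distributions. \textit{Forum Math.} \textbf{10}. arXiv:math/0501183.

\item Bar-Lev, S. K. and Letac, G. (2010). Increasing hazard rate of mixtures for natural exponential families. arXiv:1004.4258.

\item Baslingker, J. and Dan, B. (2022). On Hadamard powers of positive semi-definite matrices. arXiv:2201.04443.

\item Ben Salah, N. and Masmoudi, A. (2011). The real powers of the convolution of a gamma distribution and a Bernoulli distribution. \textit{J. Theoret. Probab.} \textbf{24}.

\item Feller, W. (1971). \textit{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York.

\item Gindikin, S. G. (1975). Invariant generalized functions in homogeneous domains. \textit{Funct. Anal. Appl.} \textbf{9}, 50--52.

\item Jorgensen, B. (1987). Exponential dispersion models. \textit{J. Roy. Statist. Soc. B} \textbf{49}, 127--162.

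\item Kechris, A. S. (1995). \textit{Classical Descriptive Set Theory}. Springer, New York.

\item Letac, G., Malouche, D. and Maurer, S. (2002). The real powers of the convolution of a negative binomial distribution and a Bernoulli distribution. \textit{Proc. Amer. Math. Soc.} \textbf{130}, 2107--2114.

\item Letac, G. and Mora, M. (1990). Natural real exponential families with cubic variance functions. \textit{Ann. Statist.} \textbf{18}, 1--37.

\item Lindner, A., Pan, L. and Sato, K. (2018). On quasi-infinitely divisible distributions. \textit{Trans. Amer. Math. Soc.} \textbf{370}. arXiv:1701.02400.

\item Rubin, H. (1967). Supports of convolutions of identical distributions. \textit{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Part 1.

\item Ruzsa, I. Z. (2008). Many differences, few sums. \textit{Ann. Univ. Sci. Budapest. E\"{o}tv\"{o}s Sect. Math.} \textbf{51}, 27--38.

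\item Sato, K. (1999). \textit{L\'{e}vy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\item Scott, A. D. and Sokal, A. D. (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials. \textit{Acta Math.} \textbf{213}, 323--392.

\item Shaked, M. and Shanthikumar, J. G. (2007). \textit{Stochastic Orders}. Springer, New York.

\item Tucker, H. G. (1965). On a necessary and sufficient condition that an infinitely divisible distribution be absolutely continuous. \textit{Trans. Amer. Math. Soc.} \textbf{118}, 316--330.

\item Wei, D. (2026). Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592.
\end{description}

\end{document}
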